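\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Wtwo}{\mathcal{W}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}

\title{Hamilton--Jacobi Penalized Flow Matching on Product Distributions:
The High-Dimensional Limit and a Sharp Relative-Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
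Flow matching recovers the optimal transport (OT) map from any coupling if its
potential solves the Hamilton--Jacobi (HJ) equation exactly. Consistent optimal
transport flow matching (COFM) replaces this constraint by a squared residual
sampled on the training interpolant. We determine what this relaxation computes
in high dimension. We consider the population loss with random pairing and a
Gaussian source. The target consists of $n$ independent copies of a fixed law,
that of a bounded vector plus a Gaussian one, and the residual has weight
$e^{\gamma n}$ with $\gamma>0$.

For potentials subject only to an upper Hessian bound $L$ at time zero, the
limit $n\to\infty$, then $L\to\infty$, is a constrained Benamou--Brenier
problem: every marginal must stay within relative entropy $\gamma$ of the
interpolant. Both the optimal loss and the one-step map converge. The limit
problem is OT exactly when $\gamma$ is at least the largest relative entropy of
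the Wasserstein geodesic with respect to the interpolant. If the OT map is
bi-Lipschitz, the same threshold decides whether the OT potential is
asymptotically optimal among the convex potentials of COFM.

For $N(0,I_d)\to N(0,a^2I_d)$ we solve the convex problem at every exponent.
With a Hessian bound $L$, minimizers learn $x\mapsto\kappa ax$ up to a squared
error $O(1/L)$ per coordinate, where $\kappa^2-\log(1+\kappa^2)=2\gamma$ until
$\kappa$ reaches $1$. Subexponential weights $\lambda\ge1$ give the constant
map, and recovery starts at the weight $(e/2)^{d/2+o(d)}$.
\end{abstract}

\section{Introduction}
Optimal transport (OT) with quadratic cost moves mass along straight lines. A
generative flow that follows these lines can be sampled in one step, so training
objectives whose minimizer is the OT map are of practical interest.

\textbf{Flow matching} \cite{lipman,liu} regresses a velocity field on segments
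that join source and target samples. With random pairing its trajectories are
curved, and one Euler step returns the mean of the target. \textbf{Optimal flow
matching} (OFM) \cite{OFM} minimizes the same loss over exact solutions of the
Hamilton--Jacobi (HJ) equation. It recovers the OT map from every coupling, but
each evaluation of the field requires solving a convex subproblem.

\textbf{Consistent optimal transport flow matching} (COFM), proposed by Song,
Wang and Sun \cite{COFM}, removes the subproblem. It trains a time-dependent
convex potential and penalizes the HJ residual on the training segments, which
by default come from random pairs. Its consistency theorem
\cite[Theorem~3.1]{COFM} assumes that the residual vanishes, and its bound on
the map error \cite[Theorem~3.3]{COFM} assumes that the coupling is optimal.
Neither describes the minimizer for random pairs and a finite penalty weight.

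We show how far the consistency theorem extends to that setting, and what
replaces it where it fails. In high dimension, a weight $\lambda$ enforces the
HJ equation on regions that the interpolant visits with probability above
roughly $1/\lambda$, and nowhere else. The loss then selects the least-action
path \emph{inside those regions}. This is the OT geodesic only if the geodesic
does not leave them.

Our results concern the population loss, a Gaussian source, and the $n$-fold
product targets of Section~\ref{sec:setup}, with $\lambda=e^{\gamma n+o(n)}$.
\begin{itemize}
\item For $\gamma>0$ and potentials with only an upper Hessian bound at time
zero, we identify the limits of the optimal loss and of the one-step map as $n$,
and then the bound, tend to infinity. They are given by an entropy-constrained
transport problem (Theorem~\ref{thm:limit}).
\item For convex potentials with bounded Hessian and a bi-Lipschitz OT map, the
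OT potential is asymptotically optimal if and only if
$\gamma\ge\sup_t\KL(\text{geodesic}_t\,|\,\text{interpolant}_t)$. Minibatch OT
with subexponential batches does not lower this threshold
(Theorem~\ref{thm:threshold}).
\item For isotropic Gaussians and convex potentials with a large Hessian bound,
we give the limiting loss and the learned map in closed form for every
$\gamma\ge0$. This includes the unit weight of \cite{COFM}
(Theorem~\ref{thm:gauss}).
\end{itemize}

Section~\ref{sec:pre} reviews background and earlier work.
Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates them
on examples, and Section~\ref{sec:con} discusses their limits. The proofs are in
Appendix~\ref{app}.

\section{Preliminaries and related work}\label{sec:pre}
\subsection{Optimal transport and the Hamilton--Jacobi equation}
We write $\Wtwo^2(\mu,\nu)$ for the minimum of $\E|X-Y|^2$ over couplings of
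$\mu$ and $\nu$. A process $Y$ with absolutely continuous paths has action
$\Act(Y)=\E\int|\dot Y_t|^2\rmd t$. If $\mu_0$ has a density, the least action
on $[0,1]$ with $Y_0\sim\mu_0$ and $Y_1\sim\mu_1$ is $\Wtwo^2(\mu_0,\mu_1)$. It
is attained only by the geodesic
\[
Y_t=F_t(Y_0),\qquad F_t=(1-t)\,\mathrm{id}+tT^*,
\]
where $T^*=\nabla\Psi^*$ is the Brenier map \cite{BB,AGS}.

A \emph{potential} is a locally Lipschitz function $\psi$ on $[0,1)\times\R^d$
such that, for each $b<1$, $|\partial_t\psi|+|\nabla\psi|^2\le C_b(1+|x|^2)$
a.e.\ on $[0,b]\times\R^d$. Its HJ residual is
\[
H[\psi]=\partial_t\psi+\tfrac12|\nabla\psi|^2 .
\]
The following identity is the one behind action matching \cite{AM,KK}.

\begin{lem}\label{lem:id}
Let $b<1$. Let $Y$ be a process on $[0,b]$ with $\E|Y_0|^2+\Act(Y)<\infty$ whose
marginals have densities for a.e.\ $t$. Then every potential satisfies
\[
\int_0^b\E|\nabla\psi(t,Y_t)-\dot Y_t|^2\rmd t
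=\Act(Y)-2\E[\psi(b,Y_b)-\psi(0,Y_0)]+2\int_0^b\E H[\psi](t,Y_t)\rmd t .
\]
The same holds for $b=1$ if the growth bound on $\psi$ holds up to $t=1$.
\end{lem}
\begin{proof}
By Rademacher's theorem, almost surely $\psi$ is differentiable at $(t,Y_t)$ for
a.e.\ $t$. Expand the square and use
$\langle\nabla\psi,\dot Y_t\rangle
=\frac{\mathrm d}{\mathrm dt}\psi(t,Y_t)-\partial_t\psi$.
\end{proof}

\subsection{Flow matching with straightness constraints}
Recovery of OT over exact HJ solutions is due to Kornilov et al.\ \cite{OFM}.
Kornilov and Korotin \cite{KK} extended it to arbitrary paths of marginals. The
closest negative results are those of Hertrich, Chambolle and Delon \cite{HCD}.
They construct straight gradient fields with zero loss that are not optimal,
using disconnected supports or non-rectifiable couplings. Zhang et al.\
\cite{PMOT} likewise prove recovery at zero loss under full support, and give
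counterexamples without it. Our interpolants have smooth positive densities, so
these obstructions are absent. Relative entropy takes over the role of the
support.

It is known that an $L^2$ residual can be a weak certificate for
high-dimensional Hamilton--Jacobi--Bellman equations \cite{WLHW,Kim}, and
N\"usken and Richter \cite{NR} test such losses by tensorization. These works do
not identify the limiting minimizer of a penalized flow matching loss. Our
threshold has the same form as the sample size $e^{\KL}$ that Chatterjee and
Diaconis \cite{CD} found for importance sampling, and we borrow their truncation
of the likelihood ratio.

Dynamic transport with congestion constraints or an entropy cost has been
studied in its own right \cite{BJO,Porretta}. Our constructions use a lamination
step from convex integration \cite{DM} and the tangent rays of geometric
diffraction theory \cite{Keller}.

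\section{Main results}\label{sec:main}
\subsection{Problem setup and learning objective}\label{sec:setup}
Throughout, $p$ is fixed and $\mu_0=N(0,I_p)$. The law $\mu_1$ is that of $B+G$,
where $B$ is a bounded random vector in $\R^p$ and $G\sim N(0,\Sigma)$ is
independent of $B$. The matrix $\Sigma$ may be singular or zero. For independent
$X_0\sim\mu_0$ and $X_1\sim\mu_1$, put
\[
X_t=(1-t)X_0+tX_1,\qquad \rho_t=\Law(X_t),\qquad A_0=\E|X_1-X_0|^2 .
\]
The task is to transport $\mu_0^{\otimes n}$ to $\mu_1^{\otimes n}$ in dimension
$d=pn$. Let $\bX$ consist of $n$ independent copies of $X$. Maps of $\R^p$ act
on $\R^d$ block by block. The objective is
\begin{equation}\label{eq:loss}
\cL_\lambda(\psi)=\int_0^1\E|\nabla\psi(t,\bX_t)-(\bX_1-\bX_0)|^2\rmd t
+\lambda\int_0^1w(t)\,\E\, H[\psi](t,\bX_t)^2\rmd t ,
\end{equation}
where $w:[0,1)\to(0,1]$ is a fixed continuous function. The two forms of the
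residual loss in \cite{COFM} correspond to $w=(1-t)^2$ and $w=(1-t)^4$, both
with $\lambda=1$. We take weights $\lambda=\lambda_n\ge1$ with
\[
n^{-1}\log\lambda_n\to\gamma\in[0,\infty).
\]

As in \cite{COFM}, the rescaled potential and the one-step map are
\[
\Psi(t,x)=\tfrac12|x|^2+(1-t)\psi(t,x),\qquad T_\psi=\nabla\Psi(0,\cdot).
\]
For $L\ge1$ we consider two classes of potentials, with Hessians understood in
the sense of distributions:
\[
\cF_L=\{\psi:\nabla^2\psi(0,\cdot)\preceq LI\},\qquad
\cC_L=\{\psi:0\preceq\nabla^2\Psi(t,\cdot)\preceq LI\text{ for all }t<1\}.
\]
The class $\cC_L$ has the convexity and the Hessian bound of
\cite[Theorem~3.2]{COFM}. The larger class $\cF_L$ models the variant without
convexity in the ablation study of \cite{COFM}. A sequence $\psi_n$ in a class
is \emph{asymptotically minimizing} if $\cL_{\lambda_n}(\psi_n)$ exceeds the
infimum over that class by $o(n)$.

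\subsection{Entropy-constrained transport}
Call a process $Y$ in $\R^p$ \emph{$\gamma$-feasible} if $Y_0\sim\mu_0$,
$Y_1\sim\mu_1$ and
\[
\KL(\Law(Y_t)\,|\,\rho_t)\le\gamma\qquad\text{for all }t\in[0,1].
\]
Define
\begin{gather*}
A(\gamma)=\inf\{\Act(Y):Y\text{ is $\gamma$-feasible}\},\qquad
\ell(\gamma)=A_0-A(\gamma),\\
K(t)=\KL\big((F_t)_\#\mu_0\,|\,\rho_t\big),\qquad
\gamma_c=\sup_{0\le t\le1}K(t).
\end{gather*}

\begin{prop}[The limit problem]\label{prop}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] The infimum $A(\gamma)$ is attained. There are $\tau\in(0,1/2]$ and a
gradient field $v_0\in L^2(\mu_0)$ such that every minimizer satisfies
\[
Y_t=Y_0+tv_0(Y_0),\qquad \KL(\Law(Y_t)\,|\,\rho_t)\le2\gamma t/\tau
\qquad(0\le t\le\tau).
\]
We put $T_\gamma=\mathrm{id}+v_0$.
\item[(ii)] If $\gamma\ge\gamma_c$, then $A(\gamma)=\Wtwo^2(\mu_0,\mu_1)$ and
$T_\gamma=T^*$.
\item[(iii)] If $\gamma<\gamma_c$, then $A(\gamma)>\Wtwo^2(\mu_0,\mu_1)$. For
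Lebesgue-a.e.\ $\gamma\in(0,\gamma_c)$, also $T_\gamma\ne T^*$ in $L^2(\mu_0)$.
\end{enumerate}
\end{prop}

The first theorem shows that this is the problem which the penalized loss
solves. We measure the distance of a one-step map from $T_\gamma$ by
\[
\Delta(\psi)=\min\big\{1,\ n^{-1/2}\,\E|T_\psi(\bX_0)-T_\gamma(\bX_0)|\big\}.
\]

\begin{theorem}[High-dimensional limit]\label{thm:limit}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] There is $c=c(\mu_1,\gamma)>0$ such that, for each $L\ge1$ and
uniformly over $\psi\in\cF_L$,
\[
\frac1n\cL_{\lambda_n}(\psi)\ge\ell(\gamma)+\frac cL\Delta(\psi)^2-o(1)
\qquad(n\to\infty).
\]
\item[(ii)] As $L\to\infty$,
\[
\limsup_{n\to\infty}\frac1n\inf_{\cF_L}\cL_{\lambda_n}\le\ell(\gamma)+o(1/L).
\]
\end{enumerate}
Consequently, asymptotically minimizing sequences $\psi_{n,L}\in\cF_L$ satisfy
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Delta(\psi_{n,L})=0 .
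\]
\end{theorem}

The one-step map therefore extrapolates the initial velocity of a path that may
bend later. Below $\gamma_c$ the bias persists as the Hessian bound is relaxed,
for almost every $\gamma$. The time weight $w$ has no effect on the limit.

\subsection{Convex potentials}
Convexity restricts the competitors, so it could in principle lower the weight
that is needed. The next theorem shows that it leaves the exponent unchanged.
Let $\psi^*$ be the HJ solution on $\R^d$ with one-step map $T^*$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Suppose that $mI\preceq\nabla^2\Psi^*\preceq L_0I$ with $m>0$. Let
$L>\max\{1,L_0\}$, and let $\psi_n$ be asymptotically minimizing in $\cC_L$.
\begin{enumerate}
\item[(i)] If $\gamma\ge\gamma_c$, then $\psi^*$ is asymptotically minimizing
and $\E|T_{\psi_n}(\bX_0)-T^*(\bX_0)|^2=o(n)$.
\item[(ii)] If $0\le\gamma<\gamma_c$, then there is $c>0$ such that, for large
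$n$,
\[
\inf_{\cC_L}\cL_{\lambda_n}\le\cL_{\lambda_n}(\psi^*)-cn,\qquad
\int_0^1\E|\nabla\psi_n-\nabla\psi^*|^2(t,\bX_t)\rmd t\ge cn .
\]
\end{enumerate}
Part (ii) also holds if $(\bX_0,\bX_1)$ is drawn from any coupling
$\pi_n\le e^{o(n)}\,\mu_0^{\otimes n}\otimes\mu_1^{\otimes n}$.
\end{theorem}

The last statement covers minibatch OT \cite{tong,BDN}, and every other rule for
matching two independent batches, at batch size $N=e^{o(n)}$. Indeed, a training
pair is one of $N$ matched pairs among $N^2$ candidates, so its law is at most
$N$ times the product law.

For isotropic Gaussians we can follow the convex minimizer through the whole
subcritical range. Put
\[
J(\kappa)=2\Big[\kappa+(1+\kappa^2)\Big(\frac\pi4-\arctan\kappa\Big)\Big].
\]

\begin{theorem}[Gaussian phase diagram]\label{thm:gauss}
Let $p=1$, so that $n=d$, and let $\mu_1=N(0,a^2)$ with $a>0$. Then
$\gamma_c=\frac12(1-\log2)$. For $\gamma\ge0$ define $\kappa\in[0,1]$ by
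\begin{equation}\label{eq:kappa}
\kappa^2-\log(1+\kappa^2)=2\min\{\gamma,\gamma_c\}.
\end{equation}
There is $C=C(a,\gamma,w)$ such that, for all $L\ge C$,
\[
aJ(\kappa)\le\liminf_{d\to\infty}\frac1d\inf_{\cC_L}\cL_{\lambda_d}
\le\limsup_{d\to\infty}\frac1d\inf_{\cC_L}\cL_{\lambda_d}
\le aJ(\kappa)+\frac C{L^2},
\]
and every asymptotically minimizing sequence $\psi_d\in\cC_L$ satisfies
\begin{equation}\label{eq:map}
\limsup_{d\to\infty}\frac1d\,\E|T_{\psi_d}(\bX_0)-\kappa a\bX_0|^2\le\frac CL .
\end{equation}
\end{theorem}

Here $T^*(x)=ax$, so the learned map is the OT map shrunk by the factor
$\kappa$. At $\gamma=0$ the loss is $\pi a/2$, the minimum of ordinary flow
matching, and the one-step map collapses to the mean. At $\gamma_c$ the loss
reaches $2a$, the minimum of OFM. The collapse occurs even when source and
target coincide.

\section{Examples}\label{sec:ex}
\subsection{Gaussian targets}
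The unexplained variance percentage used in \cite{COFM} is
$100\,\E|T-T^*|^2/\mathrm{Var}(\bX_1)$. In Theorem~\ref{thm:gauss} it tends to
$100(1-\kappa)^2$ as $d\to\infty$ and then $L\to\infty$. Table~\ref{tab}
evaluates \eqref{eq:kappa}.

\begin{table}[ht]
\centering
\caption{Limiting error of the one-step map at weight $\lambda=e^{\gamma d}$.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$\gamma$ & 0 & 0.0134 & 0.0581 & 0.1083 & $\ge0.1535$\\
$\kappa$ & 0 & 0.5 & 0.75 & 0.9 & 1\\
Unexplained variance (\%) & 100 & 25 & 6.25 & 1 & 0\\
\bottomrule
\end{tabular}
\end{table}

The leading factor $(e/2)^{d/2}$ of the critical weight is about $10^{17}$ at
$d=256$. We do not estimate the subexponential correction.

Put $I(\beta)=\frac12(\beta^2-1-\log\beta^2)=\KL(N(0,\beta^2)\,|\,N(0,1))$. For
a Gaussian block with covariance eigenvalues $a_1^2,\dots,a_p^2>0$,
Theorem~\ref{thm:threshold} applies with
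\[
\gamma_c=\max_{0\le t\le1}\ \sum_{j=1}^p
I\Big(\frac{1-t+a_jt}{\sqrt{(1-t)^2+a_j^2t^2}}\Big).
\]

\subsection{Finitely supported targets}
If $\mu_1$ has finite support, then $\gamma_c$ is its Shannon entropy. To see
this, let $\pi^*$ be the OT plan. It is induced by a map, so
$\KL(\pi^*|\mu_0\otimes\mu_1)$ is the entropy of $\mu_1$. By data processing,
this number bounds $K(t)$.

Conversely, send $y$ to $((y-tx)/(1-t),x)$, where $x$ is the atom nearest to
$y$. As $t\to1$, the images of $(F_t)_\#\mu_0$ and $\rho_t$ converge weakly to
$\pi^*$ and $\mu_0\otimes\mu_1$. Lower semicontinuity of $\KL$ gives the reverse
bound. For the uniform law on $\{-1,1\}^d$, the limit in
Theorem~\ref{thm:limit} thus becomes OT at the weight $2^{d+o(d)}$.

\section{Conclusion}\label{sec:con}
For the product distributions studied here, an HJ residual sampled on random
segments acts as a relative-entropy budget of $\log\lambda$ for the transport
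path. The consistency of COFM extends to finite weights when this budget covers
the OT geodesic. Below that level we have identified the learned map for the
class $\cF_L$, and for convex potentials when the target is an isotropic
Gaussian.

The results describe global minimizers of the population loss over function
classes. They do not describe finite networks or a training algorithm, whose
implicit bias may favor other potentials. They also do not cover the pushforward
loss used in the main high-dimensional experiments of \cite{COFM}, which is
sampled along the model's own trajectories. Two questions remain open: whether
convex potentials attain $\ell(\gamma)$ for other targets below the threshold,
and what form the limit takes without product structure.

\appendix
\section{Proofs of Theorems}\label{app}
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\subsection{Proof of Proposition \ref{prop}}
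Processes with $Y_1\sim\mu_1$ and $\Act(Y)\le A_0$ have tight laws in
$C([0,1];\R^p)$. Their marginals, and $\mu_0$, have second moments below a fixed
number $M_2$.

\begin{lem}[Chords]\label{lem:chord}
Let $0\le s<s+h\le b<1$. Let $(\nu_\theta)_{\theta\in[0,1]}$ be a displacement
interpolation whose endpoints have second moments at most $M_2$. Then
\[
\KL(\nu_\theta|\rho_{s+\theta h})\le(1-\theta)\KL(\nu_0|\rho_s)
+\theta\,\KL(\nu_1|\rho_{s+h})
+C_b\,\theta(1-\theta)\big(h^2+\Wtwo^2(\nu_0,\nu_1)\big).
\]
\end{lem}
\begin{proof}
Put $\Sigma_t=(1-t)^2I+t^2\Sigma$ and $V(t,y)=-\log\rho_t(y)$. Then
\[
V=\tfrac12\langle y,\Sigma_t^{-1}y\rangle+\tfrac12\log\det(2\pi\Sigma_t)
-\log\E\exp\big(t\langle B,\Sigma_t^{-1}y\rangle
-\tfrac{t^2}2\langle B,\Sigma_t^{-1}B\rangle\big).
\]
Since $B$ is bounded, for $t\le b$ the second derivative of $V$ in a direction
$(h,e)$ is at most $C(|e|^2+h^2(1+|y|^2))$ in absolute value. Now
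$\KL(\nu|\rho_t)=\int\nu\log\nu+\int V\rmd\nu$. The first term is convex along
displacement interpolations \cite{McCann}. For the second, integrate the bound
on $V''$ along each transport segment.
\end{proof}

Fix $\tau\in(0,1/2]$ with $C_{1/2}(\tau^2+4\tau A_0)\le\gamma$. The lemma has
the following consequence.
\begin{quote}
$(*)$ Suppose that $\nu$ has second moment at most $M_2$, that
$\KL(\nu|\rho_\tau)\le\gamma$, and that $\Wtwo^2(\mu_0,\nu)\le4\tau A_0$. Then
the geodesic from $\mu_0$ to $\nu$, run over $[0,\tau]$, has relative entropy at
most $\gamma\min\{1,2t/\tau\}$ with respect to $\rho_t$.
\end{quote}

The process $X$ is feasible, so $A(\gamma)\le A_0$. Tightness and lower
semicontinuity of $\Act$ and $\KL$ give a minimizer $Y$. By $(*)$ we may replace
$Y$ on $[0,\tau]$ by the geodesic with the same end marginals, gluing at time
$\tau$. By minimality, $Y$ already is that geodesic. Hence
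$Y_t=Y_0+tv_0(Y_0)$ on $[0,\tau]$, where $\mathrm{id}+\tau v_0$ is a Brenier
map. A mixture of two minimizers is a minimizer, since $\KL$ is convex. It must
again have this form, so $v_0$ is unique. This proves (i).

The OT geodesic is the only unconstrained minimizer, and it is feasible exactly
when $\gamma\ge\gamma_c$. This proves (ii) and the first claim of (iii).

For the second claim, note that $|F_t(x)-F_t(x')|\ge(1-t)|x-x'|$. Thus
$(F_t)_\#\mu_0$ has a bounded density and $K(t)<\infty$ for $t<1$. By
Lemma~\ref{lem:chord}, $K$ is locally semiconvex on $(0,1)$, hence locally
Lipschitz. By the area formula, a.e.\ $\gamma$ has the property that $K'(t)$
exists and is nonzero at every $t\in(0,1)$ with $K(t)=\gamma$.

Take such a $\gamma<\gamma_c$ and suppose that $T_\gamma=T^*$. Let $[0,t_1]$ be
the largest interval on which $Y_t=F_t(Y_0)$ almost surely. Then $\tau\le t_1<1$
and $K\le\gamma$ on $[0,t_1]$. Either $K(t_1)<\gamma$ or $K'(t_1)>0$. In both
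cases $K(t_1-h)\le\gamma-ch$ for small $h$. The action of $Y$ on
$[t_1-h,t_1+h]$ tends to zero, so the squared Wasserstein distance between the
end marginals is $o(h)$. By Lemma~\ref{lem:chord}, the geodesic between them
satisfies the entropy constraint for small $h$. By minimality the paths of $Y$
are straight on $[t_1-h,t_1+h]$. This contradicts the choice of $t_1$. \qed

\subsection{Proof of Theorem \ref{thm:limit}(i)}
We build a process that is almost optimal and along which the penalty controls
the residual. Fix $\varepsilon\in(0,1/8)$, and put $b=1-\varepsilon$ and
$s=\tau/32$. The symbol $o_\varepsilon(1)$ denotes a quantity, independent of
$\psi$, that tends to zero as $n\to\infty$ and then $\varepsilon\to0$. Write
$H=H[\psi]$, and let $\|H_t\|$ be the norm of $H(t,\cdot)$ in
$L^2(\rho_t^{\otimes n})$.

\paragraph{Step 1: smoothing one block.}
Let $Y$ be a minimizer. Let $\widetilde Y$ equal $Y$ with probability
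$1-\varepsilon$ and $X$ otherwise. With an independent $\xi\sim\mu_0$, define a
process on $[0,b]$ by
\[
Y^\varepsilon_{bt}=b\widetilde Y_t+q(t)\xi,\qquad
q(t)^2=(1-bt)^2-b^2(1-t)^2=\varepsilon(1+b-2bt).
\]
The same operation sends $\rho_t$ to $\rho_{bt}$. Therefore
$Y_0^\varepsilon\sim\mu_0$ and
$Y^\varepsilon_b=b\widetilde Y_1+\varepsilon\xi\sim\rho_b$. By convexity and
data processing, $K_\varepsilon(t)=\KL(\Law(Y^\varepsilon_t)|\rho_t)$ satisfies
\[
K_\varepsilon\le(1-\varepsilon)\gamma\ \text{ on }[0,b],\qquad
K_\varepsilon\le\gamma/8\ \text{ on }[0,s].
\]
We have $\varepsilon^2\le q^2\le2\varepsilon$ and
$\int_0^1q'^2=O(\varepsilon\log(1/\varepsilon))$. Hence, as $\varepsilon\to0$,
\begin{equation}\label{eq:block}
\Act(Y^\varepsilon)\to A(\gamma),\qquad
\E\big|s^{-1}(Y^\varepsilon_s-Y^\varepsilon_0)-v_0(Y^\varepsilon_0)\big|^2\to0 .
\end{equation}
For the second limit, approximate $v_0$ in $L^2(\mu_0)$ by Lipschitz maps.

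\paragraph{Step 2: truncating the product.}
Let $r_t$ be the density of $\Law(Y^\varepsilon_t)$ with respect to $\rho_t$.
Both laws are Gaussian convolutions, with variance in $[\varepsilon^2,1]$, of
weakly continuous families with bounded second moments. So $\log r_t(y)$ is
continuous in $(t,y)$, and $|\log r_t(y)|\le C_\varepsilon(1+|y|^2)$. Thus
$t\mapsto\log r_t(Y^\varepsilon_t)$ is a random element of $C([0,b])$ with
integrable norm.

Take $n$ independent copies of all variables, written in bold. By the law of
large numbers in a separable Banach space \cite[Corollary~7.10]{LT}, with
probability tending to one,
\[
\sum_{i=1}^n\log r_t(Y_t^{\varepsilon,i})
\le n\big(K_\varepsilon(t)+\varepsilon\gamma/2\big)\qquad\text{for all }t\le b .
\]
For large $n$, choose an event $\mathcal B$ of probability exactly $\varepsilon$
outside which this holds. Outside $\mathcal B$, put $\bY=\bY^\varepsilon$. On
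$\mathcal B$, draw $(\xi^\circ,y^\circ)$ independently from the conditional law
of $(\boldsymbol\xi,\widetilde\bY_1)$ given $\mathcal B$, and put
\[
\bY_t=(1-t)\Big(\bY^\varepsilon_0\cos\frac{\pi t}{2b}
+\xi^\circ\sin\frac{\pi t}{2b}\Big)+ty^\circ .
\]
This preserves both end marginals: $\bY_0\sim\mu_0^{\otimes n}$ and
$\bY_b\sim\rho_b^{\otimes n}$.

Restricted to $\mathcal B$, the law of $(\bY_0^\varepsilon,\xi^\circ,y^\circ)$
is at most
$\varepsilon^{-1}\mu_0^{\otimes n}\otimes\mu_0^{\otimes n}\otimes\mu_1^{\otimes n}$.
Under that product measure, the displayed point has law $\rho_t^{\otimes n}$. It
follows that
$\Law(\bY_t)\le(e^{n(K_\varepsilon(t)+\varepsilon\gamma/2)}+\varepsilon^{-1})
\rho_t^{\otimes n}$. With $M=2e^{(1-\varepsilon/2)\gamma n}$ and $n$ large,
\begin{equation}\label{eq:dom}
\Law(\bY_t)\le M\rho_t^{\otimes n}\quad(t\le b),\qquad
\Law(\bY_t)\le e^{\gamma n/4}\rho_t^{\otimes n}\quad(t\le s).
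\end{equation}
The event $\mathcal B$ contributes at most
$C\E[(|\bY_0^\varepsilon|^2+|\boldsymbol\xi|^2+|\widetilde\bY_1|^2)
\mathbf 1_{\mathcal B}]$ to the action. This is at most $C\varepsilon n+o(n)$,
by the law of large numbers in $L^1$. Put $U=(\bY_s-\bY_0)/s$. From
\eqref{eq:block}, and the Cauchy--Schwarz inequality on $\mathcal B$,
\begin{equation}\label{eq:near}
\Act(\bY)\le n(A(\gamma)+o_\varepsilon(1)),\qquad
\E|U-v_0(\bY_0)|\le\sqrt n\,o_\varepsilon(1).
\end{equation}

\paragraph{Step 3: moving the starting point.}
Let $e$ be the vector of length $\alpha\sqrt n$ in the direction of
$v_0(\bY_0)-\nabla\psi(0,\bY_0)$, with $e=0$ if that vector vanishes. Here
$0\le\alpha\le\alpha_0$, and $\alpha_0$ is chosen below. Let
$\zeta\sim N(0,I_d)$ be independent of everything else, put
$\eta=\alpha\sqrt{8/\gamma}$, and set
\[
\bW_t=\bY_t+(1-t/s)_+(e+\eta\zeta).
\]
We claim that
\begin{equation}\label{eq:cover}
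\E|H(t,\bW_t)|\le M^{1/2}\|H_t\|\qquad\text{for a.e.\ }t\le b .
\end{equation}
For $t\ge s$, or for $\alpha=0$, this follows from \eqref{eq:dom}. Otherwise put
$\eta_t=(1-t/s)\eta$. Given $\bY$, adding $e$ shifts $\zeta$ by a vector of
squared length at most $\gamma n/8$. The density of this shift has $L^3$ norm at
most $e^{\gamma n/8}$, so H\"older's inequality gives
\[
\E|H(t,\bW_t)|\le e^{\gamma n/8}
\big(\E|H(t,\bY_t+\eta_t\zeta)|^{3/2}\big)^{2/3}.
\]
Let $\varrho$ be the density of $\rho_t*N(0,\eta_t^2I_p)$ with respect to
$\rho_t$. By data processing, $\|\varrho\|_{L^4(\rho_t)}$ is at most the
corresponding norm for the pair $N(0,((1-t)^2+\eta_t^2)I_p)$ and
$N(0,(1-t)^2I_p)$. Since $t\le1/2$, we can choose $\alpha_0=\alpha_0(p,\gamma)$
so that this norm is at most $e^{\gamma/8}$. By \eqref{eq:dom} and H\"older's
inequality,
\[
\E|H(t,\bY_t+\eta_t\zeta)|^{3/2}\le e^{\gamma n/4}e^{\gamma n/8}\|H_t\|^{3/2}.
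\]
The total factor is $e^{3\gamma n/8}\le M^{1/2}$, which proves \eqref{eq:cover}.

\paragraph{Step 4: comparison.}
Put $D=\E[\psi(b,\bX_b)-\psi(0,\bX_0)]$. We have $\bW_b\sim\rho_b^{\otimes n}$
and
\begin{align*}
\Act(\bW)&=\Act(\bY)-2\E\langle U,e\rangle+s^{-1}\E|e+\eta\zeta|^2,\\
\E\psi(0,\bW_0)&\le\E\psi(0,\bX_0)+\E\langle\nabla\psi(0,\bY_0),e\rangle
+\tfrac L2\E|e+\eta\zeta|^2 .
\end{align*}
Apply Lemma~\ref{lem:id} to $\bW$ and drop its nonnegative left side. With
\eqref{eq:near} and \eqref{eq:cover}, this gives
\[
2D\le n\big(A(\gamma)-2\alpha\Delta(\psi)+C_1L\alpha^2+o_\varepsilon(1)\big)
+2M^{1/2}\int_0^b\|H_t\|\rmd t ,
\]
where $C_1=(1+1/s)(1+8p/\gamma)$. Choose $\alpha=c\Delta(\psi)/L$ with
$c=\min\{\alpha_0,1/C_1\}$. Now apply Lemma~\ref{lem:id} to $\bX$ on $[0,b]$,
and put $w_b=\min_{[0,b]}w$. We obtain
\[
\cL_{\lambda_n}(\psi)\ge
n\Big(bA_0-A(\gamma)+\frac cL\Delta(\psi)^2-o_\varepsilon(1)\Big)
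+\int_0^b\big(\lambda_nw_b\|H_t\|^2-4M^{1/2}\|H_t\|\big)\rmd t .
\]
The integral is at least $-4M/(\lambda_nw_b)$, which tends to zero. Let
$n\to\infty$ and then $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:limit}(ii)}
Let $C_b^\infty$ denote the smooth functions that are bounded together with all
their derivatives. Let $\mathcal K_\gamma$ be the set of measures
$\nu=\mathrm dt\otimes\nu_t$ on $[0,1]\times\R^p$ with
$\KL(\nu_t|\rho_t)\le\gamma$ for a.e.\ $t$. This set is convex. It is weakly
compact, because it lies in a sublevel set of relative entropy and the
constraint can be written as lower semicontinuous bounds on averages over time
intervals.

For $\varphi\in C_b^\infty([0,1]\times\R^p)$ with
$\nabla^2\varphi(0,\cdot)\preceq LI$, put
\[
\Lambda(\nu,\varphi)=2\int\varphi(1,\cdot)\rmd\mu_1
-2\int\varphi(0,\cdot)\rmd\mu_0-2\int H[\varphi]\rmd\nu .
\]
This is continuous and affine in $\nu$, and concave in $\varphi$. By the minimax
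theorem \cite{Fan},
\[
A_L(\gamma):=\min_{\nu\in\mathcal K_\gamma}\sup_\varphi\Lambda
=\sup_\varphi\min_{\nu\in\mathcal K_\gamma}\Lambda .
\]
The chain rule along a feasible process gives $0\le A_L(\gamma)\le A(\gamma)$.
Mixing measures shows that $A_L$ is convex in $\gamma$, so it is continuous on
$(0,\infty)$. Steps 1 and 2 show that the limit superior in the theorem is at
most $A_0-A_L(\gamma)$. Step 3 shows that $A(\gamma)-A_L(\gamma)=o(1/L)$.

\paragraph{Step 1: a subsolution outside a rare event.}
Fix $\gamma'>\gamma$ and $\varepsilon>0$. Choose $\varphi$ with
$\Lambda(\nu,\varphi)\ge A_L(\gamma')-\varepsilon$ for all
$\nu\in\mathcal K_{\gamma'}$. For each $t$, let
$\nu_t\propto e^{\theta_tH[\varphi](t,\cdot)}\rho_t$, where $\theta_t$ is the
largest number in $[0,\gamma'/\varepsilon]$ for which
$\KL(\nu_t|\rho_t)\le\gamma'$. The relative entropy of the tilt is continuous in
$(t,\theta)$ and nondecreasing in $\theta$, so $\theta_t$ is measurable. Put
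$h(t)=\int H[\varphi](t,\cdot)\rmd\nu_t$ and
\[
\Phi(t,x)=\sum_{i=1}^n\varphi(t,x_i)-n\int_0^t(h(u)+\varepsilon)\rmd u .
\]
Then $\Phi\in\cF_L$ is Lipschitz, $|H[\Phi]|\le Cn$, and
\[
2\E[\Phi(1,\bX_1)-\Phi(0,\bX_0)]\ge n(A_L(\gamma')-3\varepsilon).
\]
Either $\KL(\nu_t|\rho_t)=\gamma'$ or $\theta_t\varepsilon=\gamma'$. Chernoff's
bound therefore gives
\begin{equation}\label{eq:chernoff}
\mathbb P\big(H[\Phi](t,\bX_t)>0\big)
\le e^{-n(\KL(\nu_t|\rho_t)+\theta_t\varepsilon)}\le e^{-\gamma'n}.
\end{equation}

\paragraph{Step 2: removing the negative part of the residual.}
Keep $n$ fixed, and let $x^1$ be the first coordinate of $\R^d$. Put
$P=\partial_{x^1}\Phi$ and $Q=(P^2+2H[\Phi]_-)^{1/2}$. These are bounded
functions with $Q\ge|P|$. Approximate them in
$(\mathrm dt\otimes\rho_t^{\otimes n})$-measure by uniformly bounded constants
$\bar P$ and $\bar Q>|\bar P|$ on finitely many disjoint open boxes in
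$(0,1)\times\R^d$.

On each box, add $j^{-1}\chi(t,x)S(jx^1)$ to $\Phi$. Here $\chi$ is a smooth
cutoff with values in $[0,1]$, supported in the box and equal to one on most of
it. The function $S$ is a periodic sawtooth with slopes $\pm\bar Q-\bar P$. The
residual changes by $P\chi S'+\frac12\chi^2S'^2+O(1/j)$, and
\[
\bar PS'+\tfrac12S'^2=\tfrac12(\bar Q^2-\bar P^2),\qquad
\tfrac12(Q^2-P^2)=H[\Phi]_- .
\]
Let $j\to\infty$, and then refine the cutoffs and the boxes. We obtain Lipschitz
functions $\psi\in\cF_L$ that equal $\Phi$ at $t=0$ and $t=1$, and whose
residuals converge to $H[\Phi]_+$ in $L^2(\mathrm dt\otimes\rho_t^{\otimes n})$.
Lemma~\ref{lem:id} and \eqref{eq:chernoff} give
\[
\inf_{\cF_L}\cL_{\lambda_n}\le n(A_0-A_L(\gamma')+3\varepsilon)
+C\lambda_nn^2e^{-\gamma'n}.
\]
Let $n\to\infty$, then $\varepsilon\to0$ and $\gamma'\downarrow\gamma$.

\paragraph{Step 3: the cost of the Hessian bound.}
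Let $\nu$ attain $A_L(\gamma)$. First use only functions with
$\varphi(0,\cdot)=0$, which form a linear space. The bound
$\Lambda(\nu,\varphi)\le A_L(\gamma)$ and the Riesz theorem give a field $v$ in
the $L^2(\nu)$ closure of their gradients such that
\[
\int\varphi(1,\cdot)\rmd\mu_1
=\int(\partial_t\varphi+\langle v,\nabla\varphi\rangle)\rmd\nu .
\]
So $(\nu,v)$ solves the continuity equation with terminal value $\mu_1$. By the
superposition principle \cite[Lemma~8.1.2 and Theorem~8.2.1]{AGS}, there is a
process $Y^L$ with velocity $v$, marginals $\nu_t$ for a.e.\ $t$, and
$Y_1^L\sim\mu_1$. By lower semicontinuity it satisfies the entropy constraint at
every time. Write $\nu_0=\Law(Y_0^L)$, which may differ from $\mu_0$.

For general $\varphi$ we now have
\[
\Lambda(\nu,\varphi)=2\int\varphi(0,\cdot)\rmd(\nu_0-\mu_0)+\Act(Y^L)
-\|v-\nabla\varphi\|_{L^2(\nu)}^2 .
\]
A cutoff near $t=0$ lets us prescribe $\varphi(0,\cdot)$ while keeping the last
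term arbitrarily small. Hence
\[
A_L(\gamma)=\Act(Y^L)+2\mathcal Z,\qquad
\mathcal Z=\sup\Big\{\int g\rmd(\nu_0-\mu_0):
g\in C_b^\infty,\ \nabla^2g\preceq LI\Big\}.
\]
Put $\omega=\Wtwo(\nu_0,\mu_0)$. For bounded continuous $u$, the function
$g=\inf_z\{u(z)+\frac L2|\cdot-z|^2\}$ is bounded and satisfies $g\le u$ and
$\nabla^2g\preceq LI$. Mollification and Kantorovich duality give
$\mathcal Z\ge L\omega^2/2$. In particular $\omega^2\le A_0/L$.

Put $U=(Y^L_\tau-Y^L_0)/\tau$, and couple $X_0\sim\mu_0$ optimally with $Y^L_0$.
For large $L$, statement $(*)$ lets us replace $Y^L$ on $[0,\tau]$ by the
geodesic from $\mu_0$ to $\Law(Y^L_\tau)$. The result is feasible, so
\[
A(\gamma)\le\Act(Y^L)-\tau\E|U|^2+\tau^{-1}\E|Y^L_\tau-X_0|^2
=\Act(Y^L)+2\E\langle U,Y^L_0-X_0\rangle+\omega^2/\tau .
\]
Fix $g\in C_b^\infty$ with $\|\nabla^2g\|\le C_g$, and put
$\delta_L^2=\E|U-\nabla g(Y_0^L)|^2$. Taylor's formula gives
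\[
\E\langle\nabla g(Y_0^L),Y_0^L-X_0\rangle
\le\int g\rmd(\nu_0-\mu_0)+\tfrac12C_g\omega^2\le2C_g\mathcal Z/L .
\]
For large $L$ we conclude that
\[
A(\gamma)-A_L(\gamma)\le2\delta_L\omega-2\mathcal Z+(4C_g+2/\tau)\mathcal Z/L
\le2\delta_L\omega-L\omega^2/2\le2\delta_L^2/L .
\]

As $L\to\infty$, every weak limit point of $Y^L$ is feasible and has action at
most $A(\gamma)$, so it is a minimizer. Thus $(Y_0^L,U)$ converges in law to
$(X_0,v_0(X_0))$. Lower semicontinuity of the action on $[\tau,1]$ gives
$\limsup\E|U|^2\le\E|v_0(X_0)|^2$. Therefore
$\limsup\delta_L\le\|v_0-\nabla g\|_{L^2(\mu_0)}$. This can be made arbitrarily
small, because an optimal displacement lies in the closure of the gradients of
test functions \cite[Proposition~8.5.2]{AGS}. This proves (ii). The last
assertion of the theorem follows by combining (i) and (ii). \qed

\subsection{Proof of Theorem \ref{thm:threshold}}
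For a strongly convex $\Theta$ on $\R^d$ with $\nabla^2\Theta\preceq LI$, put
\[
S_\Theta(t,x)=\min_z\Big\{\Theta(z)-\frac{|z|^2}2+\frac{|x-z|^2}{2t}\Big\},
\qquad S_\Theta(0,x)=\Theta(x)-\frac{|x|^2}2 .
\]
This is a $C^1$ solution of the HJ equation on $[0,1]\times\R^d$. The minimizer
solves $x=(1-t)z+t\nabla\Theta(z)$, and $\nabla S_\Theta=\nabla\Theta(z)-z$. The
rescaled potential has Hessian
$\nabla^2\Theta\,((1-t)I+t\nabla^2\Theta)^{-1}$, so $S_\Theta\in\cC_L$. With
$\Theta_0(z)=\sum_i\Psi^*(z_i)$ we have $\psi^*=S_{\Theta_0}$.

\paragraph{Part (i).}
We have $\E\langle X_0,T^*(X_0)\rangle\ge mp>0$. The geodesic and the
interpolant therefore have different second moments, and $\gamma\ge\gamma_c>0$.
By Lemma~\ref{lem:id}, applied to $\bX$ and to the geodesic,
\[
\cL_{\lambda_n}(\psi^*)=n\big(A_0-\Wtwo^2(\mu_0,\mu_1)\big)=n\ell(\gamma).
\]
Since $\cC_L\subset\cF_L$, Theorem~\ref{thm:limit}(i) shows that $\psi^*$ is
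asymptotically minimizing and that $\Delta(\psi_n)\to0$. The function
$|T_{\psi_n}-T^*|$ is $2L$-Lipschitz, so its Gaussian variance is at most
$4L^2$. Its second moment is therefore $o(n)$.

\paragraph{Part (ii).}
We switch between two HJ solutions at a time when they agree on almost all
training points. Choose $\gamma'\in(\gamma,\gamma_c)$ and $s\in(0,1)$ with
$K(s)>\gamma'$. Note that $K(s)=\KL(\mu_0|(F_s^{-1})_\#\rho_s)$. By the
Donsker--Varadhan formula and continuity in $t$, there are
$g\in C_c^\infty(\R^p)$, a number $u<\int g\rmd\mu_0$, and $\delta\in(0,1-s)$
such that
\begin{equation}\label{eq:DV}
u-\log\int e^{g\circ F_t^{-1}}\rmd\rho_t\ge\gamma'\qquad(s\le t\le s+\delta).
\end{equation}
Put $\Gamma(z)=n\big(\frac1n\sum_ig(z_i)-u\big)_+^3$. Then
\[
0\le\Gamma\le Cn,\qquad|\nabla\Gamma|^2\le Cn,\qquad\|\nabla^2\Gamma\|\le C,
\qquad\E\Gamma(\bX_0)\ge cn,
\]
where the last bound is Jensen's inequality. For small fixed $\varepsilon>0$,
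the function $S=S_{\Theta_0+\varepsilon\Gamma}$ belongs to $\cC_L$. Let
$\theta(t)$ increase smoothly from $0$ to $1$ on $[s,s+\delta]$, and put
$\psi=(1-\theta)\psi^*+\theta S\in\cC_L$. Then
\[
H[\psi]=\theta'(S-\psi^*)-\tfrac12\theta(1-\theta)|\nabla S-\nabla\psi^*|^2 .
\]
We have $|S-\psi^*|\le Cn$. The minimizers $z$ that define the two solutions
differ by at most $C\sqrt n$, so $|\nabla S-\nabla\psi^*|^2\le Cn$. Thus
$|H[\psi]|\le Cn$.

If $\Gamma(z)=0$, then $\nabla\Gamma(z)=0$, and the two solutions have the same
value and gradient at $(t,F_t(z))$. Hence $H[\psi](t,x)=0$ unless
$t\in[s,s+\delta]$ and $\sum_ig(F_t^{-1}(x_i))>nu$. By \eqref{eq:DV}, this event
has probability at most $e^{-\gamma'n}$ under random pairing, and at most
$e^{-\gamma'n+o(n)}$ under $\pi_n$. Lemma~\ref{lem:id} now gives
\[
\cL_{\lambda_n}(\psi)-\cL_{\lambda_n}(\psi^*)=-2\E(S-\psi^*)(1,\bX_1)+o(1).
\]
By strong convexity of $\Theta_0$,
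\[
(S-\psi^*)(1,T^*(z))\ge
\min_{z'}\Big\{\frac m2|z'-z|^2+\varepsilon\Gamma(z')\Big\}
\ge\varepsilon\Gamma(z)-C\varepsilon^2n .
\]
For small $\varepsilon$ this proves the first inequality of (ii).

The flow matching term of $\psi_n$ is then smaller than that of $\psi^*$ by at
least $cn$. Both terms are squared $L^2$ distances from $\bX_1-\bX_0$, and both
are $O(n)$. The triangle inequality gives the second inequality. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}
Write $(1-t,\,at)=\sigma_t(\cos\phi_t,\sin\phi_t)$, so that
$\rho_t=N(0,\sigma_t^2)$. The angle $\phi_t$ increases from $0$ to $\pi/2$, and
\[
\phi_t'=a/\sigma_t^2,\qquad\sigma_t\sigma_t''=1+a^2-\sigma_t'^2=a\phi_t' .
\]
The geodesic has standard deviation
$1-t+at=\sqrt2\,\sigma_t\cos(\phi_t-\pi/4)$. Hence
$\gamma_c=I(\sqrt2)=\frac12(1-\log2)$. For $\gamma\ge\gamma_c$ the theorem
follows from Theorem~\ref{thm:threshold}(i), since $\ell(\gamma)=2a=aJ(1)$.
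Assume from now on that $\gamma<\gamma_c$. Put
$\beta_\gamma=\sqrt{1+\kappa^2}<\sqrt2$, so that $I(\beta_\gamma)=\gamma$.

\paragraph{Step 1: a convex competitor.}
For small $\delta>0$, put
\[
\beta_0=\beta_\gamma+\delta,\qquad\beta=\beta_\gamma+2\delta<\sqrt2,\qquad
k=\sqrt{\beta^2-1},\qquad\theta_1=\arctan k .
\]
We define a radial velocity $v(t,r)$ on
$\Omega=\{0\le t\le1,\ 0\le r\le\beta_0\sigma_t\}$. The line
\[
r=1-t+akt=\beta\sigma_t\cos(\phi_t-\theta_1)
\]
touches the curve $r=\beta\sigma_t$ when $\phi_t=\theta_1$. Near that time it
lies outside $\Omega$. Let $\Omega'$ be the part of $\Omega$ where
$\phi_t\ge\theta_1$ and $r\ge1-t+akt$. It meets the rest of $\Omega$ only along
the line. Set
\[
v=\frac{(ak-1)r}{1-t+akt}\ \text{ on }\Omega\setminus\Omega',\qquad
v=\beta(a\sin\theta-\cos\theta)\ \text{ on }\Omega',\qquad
\theta=\phi_t-\arccos\frac r{\beta\sigma_t}.
\]
On $\Omega'$ we have $\theta\in[\theta_1,\pi/2]$. On the common boundary
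$\theta=\theta_1$, and both formulas give $ak-1$. A level set of $\theta$ lies
on the line $r=(1-t)\beta\cos\theta+ta\beta\sin\theta$, whose slope is $v$. So
$\partial_tv+v\,\partial_rv=0$ on $\Omega'$, and direct differentiation gives
the same on $\Omega\setminus\Omega'$.

Extend $v$ by $v(t,r)=v(t,\beta_0\sigma_t)$ for larger $r$. The result is
bounded and Lipschitz. Put
\[
f(t,r)=\int_0^rv(t,u)\rmd u,\qquad\psi(t,x)=d\,f(t,|x|/\sqrt d).
\]
Since $v(t,0)=0$, we have $\partial_tf+\frac12v^2=0$ on $\Omega$. Thus $H[\psi]$
vanishes for $|x|\le\beta_0\sigma_t\sqrt d$, and
$|H[\psi]|\le C_\delta d(1+|x|/\sqrt d)$ elsewhere. Exponential tilting of the
$\chi^2$ distribution gives
\[
\E H[\psi](t,\bX_t)^2\le C_\delta d^2e^{-dI(\beta_0)}=o(1/\lambda_d).
\]

To check convexity, put $y=r+(1-t)v$. The eigenvalues of $\nabla^2\Psi$ are
$\partial_ry$ and $y/r$, and $y(t,0)=0$. Outside $\Omega$ we have
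$\partial_ry=1$. On $\Omega\setminus\Omega'$ we have
$\partial_ry=ak/(1-t+akt)\in[0,\max\{1,a\}]$. On $\Omega'$ we have
$y=a\beta\sin\theta$, so
\[
0\le\partial_ry=\frac{a\cos\theta}{\sigma_t\sqrt{1-r^2/(\beta\sigma_t)^2}}
\le C\delta^{-1/2}.
\]
Hence $\psi\in\cC_L$ for large $L$ if we take $\delta=C^2/L^2$.

By Lemma~\ref{lem:id} and the law of large numbers,
\[
\cL_{\lambda_d}(\psi)/d\to1+a^2-2f(1,a)+2f(0,1).
\]
Here $f(0,1)=(ak-1)/2$, and
\[
f(1,a)=\frac{a^2}2-\int_0^{ak}\frac r{ak}\rmd r
-\int_{ak}^a\sqrt{\beta^2-r^2/a^2}\rmd r
=\frac{a^2}2-\frac{ak}2-a\beta^2\Big(\frac\pi4-\theta_1\Big).
\]
The limit is therefore $aJ(k)$. The derivative of $J$ with respect to $k^2$ is
$2(\pi/4-\arctan k)\le\pi/2$, and $k^2-\kappa^2=O(\delta)$. We conclude that
\begin{equation}\label{eq:upper}
\limsup_{d\to\infty}\frac1d\inf_{\cC_L}\cL_{\lambda_d}\le aJ(\kappa)+C/L^2 .
\end{equation}

\paragraph{Step 2: the case $\gamma>0$.}
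Let $\theta_*=\arctan\kappa$, and define the $C^1$ function
\[
r(t)=\begin{cases}
1-t+a\kappa t,&\phi_t\le\theta_*,\\
\beta_\gamma\sigma_t,&\theta_*\le\phi_t\le\pi/2-\theta_*,\\
\kappa(1-t)+at,&\phi_t\ge\pi/2-\theta_* .
\end{cases}
\]
Then $1\le r(t)/\sigma_t\le\beta_\gamma$, so $Y_t=r(t)X_0$ is
$\gamma$-feasible. Its action is
\[
[rr']_0^1-\int_0^1rr''
=1+a^2-2a\kappa-a\beta_\gamma^2\Big(\frac\pi2-2\theta_*\Big)=A_0-aJ(\kappa).
\]
Thus $\ell(\gamma)\ge aJ(\kappa)$. Theorem~\ref{thm:limit}(i) and
\eqref{eq:upper} give the reverse inequality as $L\to\infty$. So $Y$ is a
minimizer, $\ell(\gamma)=aJ(\kappa)$, and $T_\gamma(x)=\kappa ax$.

For fixed $L$, the same two bounds give the stated estimates on the loss and
$\limsup\Delta(\psi_d)^2\le C/L$. For large $L$ this is below one, so the
truncation in $\Delta$ is inactive. The Gaussian variance of
$|T_{\psi_d}-T_\gamma|$ is at most $(L+a)^2$, and \eqref{eq:map} follows.

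\paragraph{Step 3: the case $\gamma=0$.}
Let $Z\sim N(0,I_d)$. We have
$\E[\bX_1-\bX_0\,|\,\bX_t]=(\sigma_t'/\sigma_t)\bX_t$, with conditional
variance $a\phi_t'$ per coordinate. The flow matching term of any potential is
therefore
\[
d\Big(\frac{\pi a}2+\int_0^1e(t)^2\rmd t\Big),\qquad
e(t)^2=\frac1d\,\E|\nabla\psi(t,\sigma_tZ)-\sigma_t'Z|^2 .
\]
This proves the lower bound $aJ(0)=\pi a/2$. Now let $\psi=\psi_d$ be
asymptotically minimizing. Since $\lambda_d\ge1$, \eqref{eq:upper} gives, for
large $d$,
\begin{equation}\label{eq:small}
\int_0^{1/2}\big(e(t)^2+d^{-1}\|H_t\|^2\big)\rmd t\le C/L^2 .
\end{equation}

Put $T=T_\psi$, $R^2=\E|T(Z)|^2/d$, and
$\mathsf D=\langle T(Z),Z\rangle-\operatorname{div}T(Z)$. Gaussian integration
by parts and $0\preceq\nabla T\preceq LI$ give
\[
\E\mathsf D^2=\E|T|^2+\E\operatorname{tr}\big((\nabla T)^2\big)
\le dR^2+L\,\E\langle Z,T\rangle\le d(R^2+LR).
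\]
Define
\[
m(t)=\E\langle T(Z),\nabla\psi(t,\sigma_tZ)\rangle
=\sigma_t^{-1}\E[\psi(t,\sigma_tZ)\,\mathsf D].
\]
The second expression shows that $m$ is Lipschitz on $[0,1/2]$. Differentiate
it, substitute $\partial_t\psi=H-\frac12|\nabla\psi|^2$, and integrate by parts
in the terms that do not contain $H$. This gives, for a.e.\ $t$,
\[
m'(t)=\sigma_t^{-1}\E[H\,\mathsf D]
+\E\langle T,\nabla^2\psi\,(\sigma_t'Z-\nabla\psi)\rangle ,
\]
where $H$ and the derivatives of $\psi$ are evaluated at $(t,\sigma_tZ)$. Since
$\|\nabla^2\psi\|\le2L$ for $t\le1/2$,
\[
|m'(t)|/d\le C\sqrt{R^2+LR}\;d^{-1/2}\|H_t\|+2LR\,e(t).
\]

By \eqref{eq:small} there is $t_0\le1/L$ with $e(t_0)^2\le C/L$. Also
$|\sigma'_{t_0}+1|\le C/L$. Hence
\[
m(0)+\E\langle T,Z\rangle=dR^2,\qquad
|m(t_0)+\E\langle T,Z\rangle|\le CdRL^{-1/2}.
\]
Integrate the bound on $m'$ over $[0,t_0]$, using \eqref{eq:small} and the
Cauchy--Schwarz inequality. We obtain
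\[
R^2\le CRL^{-1/2}+CL^{-3/2}\sqrt{R^2+LR}\le C\big(RL^{-1/2}+R^{1/2}L^{-1}\big).
\]
Thus $R^2\le C/L$, which is \eqref{eq:map} for $\kappa=0$. \qed

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{BB} J.-D.~Benamou, Y.~Brenier. A computational fluid mechanics solution
to the Monge--Kantorovich mass transfer problem. \emph{Numer.\ Math.} 84, 2000.
\bibitem{BDN} S.~Bo\"it\'e, J.~Delon, K.~Nadjahi. Expected batch optimal
transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
\bibitem{BJO} G.~Buttazzo, C.~Jimenez, E.~Oudet. An optimization problem for
mass transportation with congested dynamics. \emph{SIAM J.\ Control Optim.} 48,
2009.
\bibitem{CD} S.~Chatterjee, P.~Diaconis. The sample size required in importance
sampling. \emph{Ann.\ Appl.\ Probab.} 28, 2018.
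\bibitem{DM} B.~Dacorogna, P.~Marcellini. \emph{Implicit Partial Differential
Equations}. Birkh\"auser, 1999.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}
39, 1953.
\bibitem{HCD} J.~Hertrich, A.~Chambolle, J.~Delon. On the relation between
rectified flows and optimal transport. \emph{NeurIPS}, 2025. arXiv:2505.19712.
\bibitem{Keller} J.~B.~Keller. Geometrical theory of diffraction.
\emph{J.\ Opt.\ Soc.\ Am.} 52, 1962.
\bibitem{Kim} Y.~Kim, M.~Kim, Y.~Kim, N.~Cho. Physics-informed policy iteration
for high-dimensional Hamilton--Jacobi--Bellman equations: interior error bounds
without boundary data. arXiv:2508.01718, 2025.
\bibitem{KK} N.~Kornilov, A.~Korotin. On the equivalence of optimal transport
problem and action matching with optimal vector fields. arXiv:2510.27385, 2025.
\bibitem{OFM} N.~Kornilov, P.~Mokrov, A.~Gasnikov, A.~Korotin. Optimal flow
matching: learning straight trajectories in just one step. \emph{NeurIPS}, 2024.
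\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{lipman} Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel, M.~Le. Flow
matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{liu} X.~Liu, C.~Gong, Q.~Liu. Flow straight and fast: learning to
generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{McCann} R.~J.~McCann. A convexity principle for interacting gases.
\emph{Adv.\ Math.} 128, 1997.
\bibitem{AM} K.~Neklyudov, R.~Brekelmans, D.~Severo, A.~Makhzani. Action
matching: learning stochastic dynamics from samples. \emph{ICML}, 2023.
\bibitem{NR} N.~N\"usken, L.~Richter. Solving high-dimensional
Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the
theory of controlled diffusions and measures on path space. arXiv:2005.05409,
2020.
\bibitem{Porretta} A.~Porretta. Regularizing effects of the entropy functional
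in optimal transport and planning problems. arXiv:2203.04856, 2022.
\bibitem{COFM} F.~Song, Z.~Wang, J.~Sun. COFM: consistent optimal transport flow
matching via partially input convex neural networks. arXiv:2511.06042, 2025.
\bibitem{tong} A.~Tong et al. Improving and generalizing flow-based generative
models with minibatch optimal transport. \emph{TMLR}, 2024.
\bibitem{WLHW} C.~Wang, S.~Li, D.~He, L.~Wang. Is $L^2$ physics-informed loss
always suitable for training physics-informed neural network? \emph{NeurIPS},
2022.
\bibitem{PMOT} L.~Zhang, R.~Huang, Y.~Yu, L.~Li. Potential matching optimal
transport: continuous normalizing flows for exact $p$-Wasserstein dynamics.
arXiv:2608.05666, 2026.
\end{thebibliography}
\end{document}
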